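# Tight bounds on the bandwidth sensitivity of contrast subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A contrast subspace is a set of attributes in which a query object is much more likely under one class than under another. Duan et al. estimate the two likelihoods with kernels and observe that, on real data, the top subspaces change little when the bandwidth is rescaled. We determine how much of this stability holds in the worst case. Multiply both bandwidths by a common factor from a fixed window $[\gamma_1,\gamma_2]$. How many subspaces must be kept, from a fixed family of candidates, so that one of them is always within a fixed ratio $\rho>1$ of the best likelihood contrast? For the Gaussian kernel, two classes of $n$ objects, and attributes that have the same variance in both classes, the worst-case answer is

$$(1+o(1))\,\frac{\ln(\gamma_2/\gamma_1)\,\ln n}{\operatorname{arccosh}\rho}.$$

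The upper bound does not depend on the number $d$ of attributes. If the class variances may differ by a constant factor, the answer for a large constant $n$ is $\Theta(\sqrt d)$. With equal variances and constant $n$, it is $(1-o(1))2^d$ if we insist on $\rho=1$, and also $(1-o(1))2^d$ for every $\rho$ under the Epanechnikov kernel.

**Keywords** Contrast subspace · Kernel bandwidth · Parametric optimization

## 1 Introduction

Suppose an auditor is shown five attributes in which a claim resembles past frauds and differs from honest claims. The attributes were chosen by comparing two kernel density estimates, whose bandwidths came from a rule of thumb. She may well ask, "With a somewhat different bandwidth, would I have been given a different explanation? How many explanations must I read to cover all reasonable bandwidths?"

Duan et al. [5], who introduced contrast subspace mining, study the first question experimentally. They scale the bandwidth by factors between 0.6 and 1.4 and find similar top subspaces on most of their data sets. They also compare the Gaussian kernel with the Epanechnikov kernel. We ask how far these observations can be turned into guarantees. We measure sensitivity by the size of a smallest *portfolio*, a set of subspaces that contains a near-optimal one for every bandwidth in the window.

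*Challenges:* First, there are $2^d-1$ subspaces, and the query may be arbitrarily far from the data. The contrast of a subspace can therefore change arbitrarily fast with the bandwidth.

Second, the logarithm of the contrast is a difference of convex functions of the inverse squared bandwidth. The bandwidths at which a subspace is near-optimal need not form an interval, so the usual covering arguments for convex functions do not give the right constant.

Third, the bandwidth rule depends on the subspace and on the data. A lower bound must control the bandwidths of all subspaces at once.

*Our contributions:* Throughout, the window is fixed, both classes use the same multiplier, and the family of candidates does not change with the multiplier.

- We bound the portfolio size for the Gaussian kernel on every data set whose attributes vary within each class (Theorem 1). The dimension enters only through the mismatch between the class variances.
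- For equal class variances, we construct data sets that match the bound, including its leading constant (Theorem 2). For the window of [5] and $\rho=3$, the leading term is about $0.48\ln n$.
- We show that a dimension-free bound fails, already for a constant number of objects, if we require exact optimality (Theorem 3), allow unequal variances (Theorem 4), or use the Epanechnikov kernel (Theorem 5).

*Organization:* Section 2 discusses related work. Section 3 defines the problem and derives properties of the estimator. Section 4 proves the upper bounds, Sect. 5 constructs worst-case data sets, and Sect. 6 concludes.

## 2 Related work

Our study touches on subspace mining, approximate solution paths, and bounds on the variance of information.

Contrast subspaces were proposed in [4] and developed in [5], where the evidence on bandwidth sensitivity is empirical. Wells and Ting [14] replace the kernel estimator to speed up the related search for outlying aspects. The practice of examining a whole range of bandwidths is advocated by Chaudhuri and Marron [2]. We know of no earlier bound on the number of contrast subspaces that such a range requires.

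The closest results concern solution paths. Exact regularization paths can be exponentially long for support vector machines [6] and for the Lasso [10]. Approximate paths of length $O(1/\sqrt\varepsilon)$ exist for the Lasso [10] and for concavely parameterized problems [8], at the rate familiar from the approximation of convex functions [12]. Giesen et al. [7] obtain $O(1/\varepsilon)$ for kernel hyperparameters. The constants in these bounds depend on the instance. The factor $1/\sqrt\varepsilon$ in Theorem 1(a) has the same origin. Our contribution is to bound the constant using only the class sizes and the variance mismatch, and to find its exact leading term. We take the word "portfolio" from Gupta et al. [9].

The variance of $\ln p$ under a distribution $p$ on $n$ points is largest when there is one heavy point and $n-1$ equal light ones. This is shown by Reeb and Wolf [11], and the same spectrum is optimal in thermometry [3]. The opposing class in our main construction has this shape.

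## 3 Problem formulation and analysis

We first define portfolios. We then collect the properties of the Gaussian estimator on which the upper bounds rest.

### 3.1 Problem definition

The input consists of a query $q$ and classes $O_+,O_-$ of $n_+,n_-$ objects in $\mathbb R^d$. Different objects may have equal values. Every attribute has positive variance in each class. The *mismatch* $\Lambda\ge1$ is the largest ratio between the two class standard deviations of an attribute. Thus $\Lambda=1$ means that each attribute has the same variance in both classes.

A subspace $S$ is a non-empty set of attributes. Write $k=|S|$, and let $\sigma_{S\pm}^2$ be the average variance in $O_\pm$ of the attributes of $S$. As in [5], Silverman's rule [13] sets

$$h_{S\pm}=\sigma_{S\pm}\left(\frac{4}{(k+2)n_\pm}\right)^{1/(k+4)}.$$

With multiplier $\gamma$, the likelihoods are

$$L_S^\gamma(q\mid O_\pm)=\frac{1}{n_\pm(\sqrt{2\pi}\,\gamma h_{S\pm})^{k}}\sum_{o\in O_\pm}\exp\left(-\frac{dist_S(q,o)^2}{2\gamma^2h_{S\pm}^2}\right),$$

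and the *likelihood contrast* is $LC_S(\gamma)=L_S^\gamma(q\mid O_+)/L_S^\gamma(q\mid O_-)$.

**Definition 1** (*Portfolio*) Fix $0<\gamma_1<\gamma_2$, a ratio $\rho\ge1$, and a non-empty family $\mathcal S$ of candidate subspaces. A *portfolio* is a set $\mathcal P\subseteq\mathcal S$ such that

$$\max_{S\in\mathcal P}LC_S(\gamma)\ \ge\ \frac1\rho\max_{S\in\mathcal S}LC_S(\gamma)\qquad\text{for all }\gamma\in[\gamma_1,\gamma_2].$$

We denote the smallest size of a portfolio by $N(\rho)$.

The problem in [5] also discards subspaces whose likelihood in $O_+$ is below a threshold $\delta$. Our upper bounds hold for every $\mathcal S$, for instance the subspaces that pass the threshold at $\gamma=1$. They do not cover reapplying the threshold at each $\gamma$. Our lower bounds hold under either convention.

### 3.2 Kernel density estimation

Put $\varepsilon=\ln\rho$ and $t=\gamma^{-2}$, so that $t$ ranges over $[t_{\min},t_{\max}]=[\gamma_2^{-2},\gamma_1^{-2}]$. The logarithm of the contrast is

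$$f_S(t)=c_S+\psi_S^+(t)-\psi_S^-(t),\qquad \psi_S^\pm(t)=\ln\sum_{o\in O_\pm}\exp\left(-t\,\frac{dist_S(q,o)^2}{2h_{S\pm}^2}\right),\tag{1}$$

where

$$c_S=k\ln\frac{\sigma_{S-}}{\sigma_{S+}}-\frac4{k+4}\ln\frac{n_+}{n_-}.$$

All the numbers $c_S$ lie in an interval of length $2d\ln\Lambda+|\ln(n_+/n_-)|$. We write

$$G=\max_{S\in\mathcal S}f_S,\qquad C=2d\ln\Lambda+2\ln\max\{n_+,n_-\}.$$

**Lemma 1** *Let $\psi(t)=\ln\sum_{j=1}^ne^{-ta_j}$ for $t>0$. Then $\psi$ is convex, and:*

1. *$t\psi'(t)=\psi(t)-H(t)$, where $0\le H(t)\le\ln n$.*
2. *$\psi''(t)\le(1+\ln n)^2/t^2$.*
3. *If all $a_j$ lie in an interval of length $W>0$, then $\psi'(t+z)-\psi'(t)\le W\tanh(Wz/4)$ for $z\ge0$.*

*Proof* Let $p_j=e^{-ta_j-\psi(t)}$, and take expectations under $p$. Then $\psi'=-\mathbb E a$ and $\psi''=\operatorname{Var}a$. Claim 1 holds with $H$ the entropy of $p$.

For claim 2, note that $\ln^2x$ is concave for $x\ge e$ and that $\mathbb E(1/p)=n$. Hence

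$$t^2\psi''=\operatorname{Var}(\ln p)\le\mathbb E\ln^2(e/p)\le\ln^2(en).$$

For claim 3, assume the $a_j$ are not all equal and lie in $[a_0,a_0+W]$. Put $P(t)=(a_0+W-\mathbb Ea)/W\in(0,1)$. The inequality $\operatorname{Var}a\le(\mathbb Ea-a_0)(a_0+W-\mathbb Ea)$ of [1] gives $P'\le WP(1-P)$. So $\ln(P/(1-P))$ increases by at most $Wz$ between $t$ and $t+z$. Over an interval of length $Wz$, the logistic function increases by at most $\tanh(Wz/4)$. Since $\psi'-WP$ is constant, the claim follows. □

### 3.3 Slope analysis

The slope of $G$ can be arbitrarily large, but it cannot increase by much.

**Lemma 2** *For two non-overlapping intervals in $[t_0,\infty)$, where $t_0>0$, the chord slope of $G$ on the later one exceeds that on the earlier one by at most $C/t_0$. This remains true if, for each $S$, some but not all terms are deleted from the sum defining $\psi_S^-$.*

*Proof* The function $G$ is continuous and piecewise analytic. On a piece where $G=f_S$, Lemma 1 gives $tG'=G+Y$ with $Y=H^--H^+-c_S$. All values of $Y$ lie in one interval of length $C$. After adding a constant to $G$, we may assume $0\le Y\le C$.

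Now $(G/t)'=Y/t^2$ and $G'=G/t+Y/t$. For $t_0\le t<t'$ interior to pieces,

$$G'(t')-G'(t)=\int_t^{t'}\frac{Y(s)}{s^2}\,ds+\frac{Y(t')}{t'}-\frac{Y(t)}t\le\frac Ct\le\frac C{t_0}.$$

Chord slopes are averages of $G'$, which proves the lemma. Deleting terms does not affect the argument. □

## 4 Covering methods

We first give a test for when one function serves a whole interval. We then use the test to analyze a greedy cover, and apply the result to contrast subspaces.

### 4.1 An endpoint test

Let $\mathcal F$ be a finite family of continuous functions on a compact interval $I$ of length $T$, and let $G=\max\mathcal F$. The *error* of a function $g$ at $v$ is $G(v)-g(v)$. For $p<v<r$, define

$$\operatorname{bend}(g;p,v,r)=\frac{g(v)-g(p)}{v-p}+\frac{g(v)-g(r)}{r-v}.$$

The bend is linear in $g$ and is non-negative when $g$ is concave.

**Definition 2** (*Supported family*) Let $A$ be non-decreasing and concave on $(0,\infty)$. The family $\mathcal F$ is *$A$-supported* if for each $v\in I$ there is a continuous concave function $g_v$ on $I$ such that:

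- $g_v(v)=G(v)$, and $g_v\le f$ on $I$ for some $f\in\mathcal F$;
- $\operatorname{bend}(g_v;p,u,r)\le A((r-p)/2)$ for all $p<u<r$ in $I$.

In Sects. 4.1 and 4.2, $\mathcal F$ is $A$-supported, and $\varepsilon,\lambda>0$ satisfy

$$A(\lambda)\le2\varepsilon/\lambda.\tag{2}$$

**Lemma 3** (Endpoint test) *Let $J\subseteq I$ have length $x\lambda>0$ and endpoints $a,c$, in either order. If the error of $g_c$ at $a$ is less than $\varepsilon x(2-x)$, then some $f\in\mathcal F$ has error less than $\varepsilon$ throughout $J$.*

*Proof* Errors are non-negative, so $x<2$. Change the coordinate affinely so that $a=0$ and $c=\ell=2x<4$. Put

$$\Delta=(G-g_c)/\varepsilon,\qquad h_v=(g_v-g_c)/\varepsilon.$$

Then $h_v\le\Delta$ and $h_v(v)=\Delta(v)$. Also $\Delta(\ell)=0$ and $\Delta(0)=1-w$ with $w>(x-1)^2$. Since $g_c$ is concave and $J$ is shorter than $2\lambda$ in the original coordinate, Eq. 2 gives

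$$\frac{\Delta(v)-h_v(p)}{v-p}+\frac{\Delta(v)-h_v(r)}{r-v}\le1\qquad(0\le p<v<r\le\ell).\tag{3}$$

It suffices to find $v$ with $\Delta-h_v<1$ on $[0,\ell]$. We will twice use

$$(s-y)(1-1/y)\le(\sqrt s-1)^2<1\qquad(0<y\le s<4).\tag{4}$$

If $\Delta<1$ everywhere, take $v=\ell$. Otherwise $\Delta$ attains its maximum $M\ge1$ at some $b\in(0,\ell)$. Put $u=\ell-b$ and $\kappa=1-w/b<1$.

*First candidate.* For $p<b$, Eq. 3 with $r=\ell$ gives $M-h_b(p)\le(b-p)(1-1/u)$. This is non-positive if $u\le1$, and is less than 1 otherwise by Eq. 4. So $\Delta-h_b<1$ to the left of $b$.

For $r>b$, Eq. 3 with $p=0$ gives $h_b(r)\ge M-\kappa(r-b)$. Hence $v=b$ works unless

$$\Delta(r)\ge M+1-\kappa(r-b)\tag{5}$$

for some $r\in[b,\ell]$.

*Second candidate.* Let $z$ be the largest such $r$, and put $y=z-b$. From $\Delta(z)\le M$ we get $\kappa y\ge1$, so $y>1$. Moreover,

$$u-2=2(x-1)-b<2\sqrt w-b\le w/b\le y(1-\kappa).$$

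Together with Eq. 5, this yields

$$\Delta(z)\ge M-1+\bigl(2-y+y(1-\kappa)\bigr)>M-1+(\ell-z).$$

In particular $z<\ell$, $\Delta(z)>\ell-z$ and $\Delta(z)>M-1$.

For $p<z$, Eq. 3 with $r=\ell$ now gives $h_z(p)\ge\Delta(z)>M-1$. So $\Delta-h_z<1$ to the left of $z$.

For $r>z$, apply Eq. 3 with $p=b$. Since $\Delta(z)-h_z(b)\ge1-\kappa y$, we obtain

$$h_z(r)\ge\Delta(z)-(r-z)(1+\kappa-1/y).$$

The maximality of $z$ gives $\Delta(r)<\Delta(z)-\kappa(r-z)$. Therefore

$$\Delta(r)-h_z(r)<(r-z)(1-1/y)\le(u-y)(1-1/y)<1,$$

and $v=z$ works. □

### 4.2 The greedy cover

Algorithm 1 sweeps $I$ from left to right. We use it to prove that small covers exist and make no claim about its running time.

> **Algorithm 1** Greedy cover
>
> **Input:** family $\mathcal F$, interval $I$, tolerance $\varepsilon$
>
> **Output:** functions whose maximum has error at most $\varepsilon$ on $I$
>
> 1. Let $p_0$ be the left end of $I$, and set $i=0$.
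> 2. Let $p_{i+1}$ be the largest point of $I$ such that some $f\in\mathcal F$ has error at most $\varepsilon$ on $[p_i,p_{i+1}]$. Output such an $f$.
> 3. Stop if $p_{i+1}$ is the right end of $I$. Otherwise increase $i$ and go to Step 2.

The algorithm terminates by uniform continuity.

**Lemma 4** *Suppose that, for any two non-overlapping subintervals of $I$, the chord slope of $G$ on the later one exceeds that on the earlier one by at most $B>0$. Then Algorithm 1 outputs at most*

$$2+T/\lambda+\sqrt{2TB/\varepsilon}$$

*functions.*

*Proof* Suppose it outputs $R+2$ functions. We first show that

$$R\le T/\lambda+B\lambda/(2\varepsilon).\tag{6}$$

We may assume $R>T/\lambda$. For $1\le i\le R+1$, let $\ell_i$ be the length of $[p_{i-1},p_i]$, and let $s_i$ be the chord slope of $G$ there. No function has error less than $\varepsilon$ throughout this interval, since the interval could then be extended. By Lemma 3, the function $g_v$ of either endpoint has error at least $\varepsilon(\ell_i/\lambda)(2-\ell_i/\lambda)$ at the other endpoint.

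For $1\le i\le R$, put $m_i=(\ell_i+\ell_{i+1})/2$. Then

$$A(m_i)\ge\operatorname{bend}(g_{p_i};p_{i-1},p_i,p_{i+1})\ge s_i-s_{i+1}+\frac{2\varepsilon}\lambda\left(2-\frac{m_i}\lambda\right).$$

We have $\sum_i m_i\le T<R\lambda$. Concavity and monotonicity of $A$ give $\sum_iA(m_i)\le RA(\lambda)\le2\varepsilon R/\lambda$. Summing the last display over $i$, we get

$$\frac{2\varepsilon}\lambda\left(R-\frac T\lambda\right)\le s_{R+1}-s_1\le B,$$

which is Eq. 6.

Equation 2 remains true when $\lambda$ is decreased. Applying Eq. 6 with $\min\{\lambda,\sqrt{2\varepsilon T/B}\}$ in place of $\lambda$ proves the lemma. □

### 4.3 Portfolios for the Gaussian kernel

**Theorem 1** (Upper bounds) *Let $\rho=e^\varepsilon>1$, and let $\mathcal S$ be any family of candidates.*

(a) *With $\theta=(\gamma_2/\gamma_1)^2-1$, every input satisfies*

$$N(\rho)\le2+\frac{\theta(1+\ln n_-)+2\sqrt{\theta C}}{\sqrt{2\varepsilon}}.$$

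(b) *Fix $\rho,\gamma_1,\gamma_2$. If $n_-\to\infty$ and $d\ln\Lambda+\ln n_+=o(\ln^2n_-)$, then*

$$N(\rho)\le(1+o(1))\,\frac{\ln(\gamma_2/\gamma_1)\,\ln n_-}{\operatorname{arccosh}\rho}.$$

*Proof* For a point $v$, choose $S$ with $f_S(v)=G(v)$. Obtain $g_v$ from Eq. 1 by replacing $\psi_S^+$ with its tangent at $v$. Then $g_v$ is concave, $g_v\le f_S$, and $g_v(v)=G(v)$. Writing $\psi=\psi_S^-$, we have

$$\operatorname{bend}(g_v;p,u,r)=\int_0^1\bigl[\psi'(u+s(r-u))-\psi'(u-s(u-p))\bigr]\,ds.\tag{7}$$

The two arguments of $\psi'$ are at distance $s(r-p)$.

(a) By Eq. 7 and claim 2 of Lemma 1, the family is $A$-supported with $A(m)=m(1+\ln n_-)^2/t_{\min}^2$. Apply Lemma 4 with

$$\lambda=\frac{t_{\min}\sqrt{2\varepsilon}}{1+\ln n_-},\qquad T=\theta t_{\min},\qquad B=\frac C{t_{\min}},$$

where $B$ comes from Lemma 2.

(b) Fix an integer $K\ge1$ and $0<\eta<\min\{1,\varepsilon\}$. Put $\theta_K=(\gamma_2/\gamma_1)^{2/K}-1$, and split the range of $t$ into $K$ blocks of the form $[t_0,(1+\theta_K)t_0]$.

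On such a block, put $W=\ln(n_-/\eta)/t_0$. From each sum defining $\psi_S^-$, delete the terms $e^{-ta_o}$ whose coefficient $a_o$ exceeds the smallest coefficient by more than $W$. The deleted terms total at most $\eta$ times the largest term, so each $f_S$ increases by at most $\eta$. It therefore suffices to cover the modified functions with tolerance $\varepsilon'=\varepsilon-\eta$.

By Eq. 7 and claim 3 of Lemma 1, the modified family is $A$-supported with

$$A(m)=\int_0^1W\tanh(Wsm/2)\,ds=\frac2m\ln\cosh\frac{Wm}2.$$

The integral shows that $A$ is increasing and concave. Equation 2 holds for $\varepsilon'$ with $\lambda=2\operatorname{arccosh}(e^{\varepsilon'})/W$. Applying Lemmas 2 and 4 to each block gives

$$N(\rho)\le K\left(2+\frac{\theta_K\ln(n_-/\eta)}{2\operatorname{arccosh}(e^{\varepsilon'})}+\sqrt{\frac{2\theta_KC}{\varepsilon'}}\right).$$

By assumption, $\sqrt C=o(\ln n_-)$. Hence

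$$\limsup \frac{N(\rho)}{\ln n_-}\le \frac{K\theta_K}{2\operatorname{arccosh}e^{\varepsilon'}}.$$

Let $\eta\to0$ and $K\to\infty$, and note that $K\theta_K\to2\ln(\gamma_2/\gamma_1)$. □

The leading term involves only the size of the opposing class. The theorem also applies, with $\Lambda=1$, when all subspaces and both classes share one bandwidth, as in Definition 2 of [5], because $c_S$ is then constant.

The experiments in [5] compare ranked lists, and the bounds extend to these.

**Corollary 1** (Top-$r$ lists) *There is a set of subspaces, of size at most $r$ times the bound in Theorem 1, with the following property. For all $\gamma$ in the window and all $j\le\min\{r,|\mathcal S|\}$, its $j$-th largest contrast is at least $1/\rho$ times the $j$-th largest contrast in $\mathcal S$.*

*Proof* Take a portfolio, remove its members from $\mathcal S$, and continue for $r$ rounds or until no candidate remains. If the union contains the top $j$ subspaces at $\gamma$, we are done. Otherwise one of them was a candidate in all $r$ rounds. Each of the $r$ disjoint portfolios then has a member within ratio $\rho$ of it. □

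## 5 Worst-case data sets

In this section $q$ is the origin, $n_+=n_-=n$, and all non-empty subspaces are candidates. Multiplying all coordinates by a small constant leaves the contrasts unchanged and makes every non-zero likelihood as large as we wish. Each proof uses finitely many bandwidths, so the results also hold with any likelihood threshold.

To control Silverman's rule, we build each class from $n-2$ *core* objects and two *padding* objects $\pm z$. For attribute $i$, put

$$v_i=\frac1n\sum_{o\text{ core}}o_i^2-\Bigl(\frac1n\sum_{o\text{ core}}o_i\Bigr)^2,\qquad z_i^2=\frac n2(1-v_i).$$

The attribute then has variance exactly 1. We always ensure $v_i\le1/4$, so that $z_i^2\ge3n/8$. This holds if all core values lie in $[0,1/2]$. It also holds if they all equal $\sqrt\beta$ and $n\ge8\beta$.

With unit variances, the Gaussian exponent of an object $o$ in a subspace of size $k$ is $-t\omega_k\,dist_S(q,o)^2$, where

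$$\omega_k=\tfrac12\bigl((k+2)n/4\bigr)^{2/(k+4)}\ge\tfrac12.$$

For fixed $n$ and real $k\to\infty$, we have $\omega_k=\frac12+O(\ln k/k)$. The first two derivatives are $O(\ln k/k^2)$ and $O(\ln k/k^3)$.

### 5.1 Tightness of the leading constant

Let $n\ge5$, $L=\ln(n-3)$, and $0<\beta_i\le1/4$ for each attribute $i$. The *peak data set* has the following cores:

- $O_+$ has $n-2$ objects with coordinates $\sqrt{\beta_i/2}$.
- $O_-$ has one object at the origin and $n-3$ objects with coordinates $\sqrt{\beta_i}$.

**Lemma 5** *In the peak data set, let $|S|=k$ and $y_S(t)=t\omega_k\sum_{i\in S}\beta_i$. For a constant $c_0$ depending only on $n$,*

$$\left|f_S(t)-c_0+\ln\cosh\frac{y_S(t)-L}2\right|\le2e^{-tkn/8}.$$

*Proof* The normalizing factors of the two classes cancel. With $y=y_S(t)$, the cores alone give the ratio

$$\frac{(n-2)e^{-y/2}}{1+e^{L-y}}=\frac{n-2}{2e^{L/2}\cosh((y-L)/2)}.$$

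Each padding term is at most $e^{-3t\omega_kkn/8}$, and $y/2\le t\omega_kk/8$. So padding multiplies each kernel sum by a factor between 1 and $1+2e^{-tkn/8}$. □

Thus every subspace has nearly the same peak contrast, reached where $y_S(t)=L$. It remains to place the peaks.

**Theorem 2** (Matching lower bound) *Fix $\rho>1$ and the window. For $n\to\infty$ there are data sets with $\Lambda=1$ and $d=O(\ln n)$ such that*

$$N(\rho)\ge(1-o(1))\,\frac{\ln(\gamma_2/\gamma_1)\,\ln n}{\operatorname{arccosh}\rho}.$$

*Proof* Fix $a>\operatorname{arccosh}\rho$. Put $\tau_i=t_{\min}(1-2a/L)^{-(i-1)}$, and let $d$ be the largest index with $\tau_d\le t_{\max}$. Then

$$d=(1+o(1))\ln(\gamma_2/\gamma_1)\,L/a.$$

Use the peak data set with $\beta_i=L/(\tau_i\omega_1)$. Since $\omega_1=\Theta(n^{2/5})$, we have $\beta_i\le1/4$ for large $n$. The error in Lemma 5 is $o(1)$, uniformly over subspaces and over the window.

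At $t=\tau_i$, the singleton $\{i\}$ has $y=L$, and so has value $c_0+o(1)$. Any other singleton $\{j\}$ has $|y-L|=L|\tau_i/\tau_j-1|\ge2a$. Its value is at most $c_0-\ln\cosh a+o(1)$, and $\ln\cosh a>\varepsilon$.

A subspace of size $k\ge2$ has $\omega_k\le n^{1/3}$. Hence $y=O(n^{-1/15}\ln^2n)=o(1)$, and its value is $c_0-\Omega(L)$.

For large $n$, therefore, only $\{i\}$ is within ratio $\rho$ of the optimum at $\tau_i$. Every portfolio contains all $d$ singletons. Letting $a$ decrease slowly to $\operatorname{arccosh}\rho$ completes the proof. □

### 5.2 Sensitivity of the exact optimum

**Theorem 3** *For every window there is a constant $n$ with the following property. As $d\to\infty$, there are data sets with $\Lambda=1$ in which $(1-o(1))2^d$ subspaces are each the unique optimum for some multiplier in the window.*

*Proof* Fix $n\ge\max\{12,48/t_{\min}\}$ and an interior point $t^*$ of $[t_{\min},t_{\max}]$. Use the peak data set with

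$$\beta_i=\beta(1+2^{i-d-3})\quad(1\le i\le d),\qquad\beta=\frac{4L}{t^*d}.$$

Then $y_S(t)=t\beta s(S)$, where $s(S)=\omega_{|S|}\sum_{i\in S}(1+2^{i-d-3})$.

For size $k$, the values $s(S)$ lie in $[k\omega_k,(k+\frac14)\omega_k]$ and are at least $2^{-d-3}$ apart. The gap between the intervals for sizes $k$ and $k+1$ tends to $3/8$. So, for large $d$, all subspaces of size at least $d/4$ have values at least $2^{-d-3}$ apart.

Let $S$ satisfy $\bigl||S|-d/2\bigr|\le d^{2/3}$, as $(1-o(1))2^d$ subspaces do. Then $s(S)=(1+o(1))d/4$. Its peak $t_S=L/(\beta s(S))$ tends to $t^*$, and so lies in the window. We compare $S$ with another subspace $S'$ at $t_S$.

If $|S'|\ge d/4$, then $|y_{S'}-L|=\Omega(2^{-d}/d)$, so the $\ln\cosh$ term of $S'$ is $\Omega(4^{-d}/d^2)$. The errors in Lemma 5 are at most $2e^{-3d/2}$, which is of smaller order.

If $|S'|<d/4$, then $y_{S'}\le(\frac12+o(1))L$. Since $L\ge\ln9$, the $\ln\cosh$ term exceeds $0.1$ for large $d$. The two errors total at most $4e^{-6}<0.01$.

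In both cases $f_S(t_S)>f_{S'}(t_S)$. □

### 5.3 Sensitivity to unequal variances

For fixed $n$ and $\Lambda$, Theorem 1(a) gives $N(\rho)=O(\sqrt d)$. This order is attained.

**Theorem 4** *Fix $\rho>1$, $\Lambda>1$ and the window. For a sufficiently large constant $n$ and $d\to\infty$, there are data sets with mismatch $\Lambda$ and $N(\rho)=\Omega(\sqrt d)$.*

*Proof* Let $t^*$ be an interior point of $[t_{\min},t_{\max}]$. Put $\alpha=4\ln\Lambda/(3t^*)$ and take $n\ge\max\{3,16\alpha\}$. The core objects of $O_+$ have squared coordinates $\alpha_i=\alpha(1+i/d)$. The core objects of $O_-$ are at the origin. After padding, multiply all coordinates in $O_-$ by $\Lambda$.

In each class the padding objects are farther from $q$ than the core, so they change the kernel sum by a factor of at most 3. Hence

$$f_S(t)=|S|\ln\Lambda-t\omega_{|S|}\sum_{i\in S}\alpha_i+O(1).$$

Up to $O(1)$, the best value among subspaces of size $k$ is

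$$F_t(k)=k\ln\Lambda-tQ(k),\qquad Q(k)=\omega_kU(k),\qquad U(k)=\alpha\left(k+\frac{k(k+1)}{2d}\right).$$

Treat $k$ as real. Uniformly on $[d/4,d]$,

$$Q'(k)=\frac\alpha2\left(1+\frac kd\right)+o(1),\qquad Q''(k)=\frac{\alpha+o(1)}{2d}.$$

For a small constant $\zeta>0$, each integer $j\in[d/2,(\frac12+\zeta)d]$ gives a point $t=\ln\Lambda/Q'(j)$ in the window. At this point, $F_t(k)\le F_t(j)-\Omega((k-j)^2/d)$ for $k\ge d/4$.

For $k<d/4$, we have $F_t(k)\le k\ln\Lambda-tU(k)/2$. The right side is increasing on $[0,d/4]$ and equals $F_t(d/4)+O(\ln d)$ at $d/4$. It is therefore at most $F_t(j)-\Omega(d)$.

So every near-optimal subspace at this $t$ has size $j+O(\sqrt d)$. There are $\Omega(d)$ values of $j$, and one subspace can serve only $O(\sqrt d)$ of them. □

### 5.4 Comparison with the Epanechnikov kernel

For the Epanechnikov kernel, an object contributes in proportion to $\max\{0,1-dist_S(q,o)^2/(\gamma h)^2\}$. With unit variances, the bandwidth used in [5] is

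$$h_k=\left(\frac{8(k+4)(2\sqrt\pi)^k}{V_k\,n}\right)^{1/(k+4)},$$

where $V_k$ is the volume of the unit ball in $\mathbb R^k$. By Stirling's formula, $h_k^2/k\to2/e$ for fixed $n$, and $h_k^2=O(k)$ uniformly in $n$. A subspace with zero likelihood in $O_+$ fails every positive threshold, and we give it contrast 0.

**Theorem 5** *For every window there is a constant $n$ with the following property. As $d\to\infty$, there are data sets with $\Lambda=1$ on which the Epanechnikov kernel has $N(\rho)=(1-o(1))2^d$, simultaneously for all $\rho\ge1$.*

*Proof* Choose $\gamma^*\in(\gamma_1,\gamma_2)$ and put $\beta=2(\gamma^*)^2/e$. Choose numbers $\beta_i\in[\beta,(1+1/d)\beta]$ so that the values

$$r(S)=h_{|S|}^{-2}\sum_{i\in S}\beta_i$$

are distinct. This is possible because each coincidence is a non-trivial linear equation in the $\beta_i$. All but $o(2^d)$ subspaces have $r(S)\in(\gamma_1^2,\gamma_2^2)$.

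Choose $0<\iota<1$ so small that $(1+\iota)r(S)<r(S')$ whenever $r(S)<r(S')$, and $(1+\iota)r(S)<\gamma_2^2$ whenever $r(S)<\gamma_2^2$. Give the core objects of $O_+$ squared coordinates $\beta_i$, and those of $O_-$ squared coordinates $(1+\iota)\beta_i$.

Take $n\ge32\beta$ large enough that $3nk/8>\gamma_2^2h_k^2$ for all $k$. The padding objects then lie outside the support of the kernel. Thus $LC_S(\gamma)=0$ for $\gamma^2\le r(S)$, and

$$LC_S(\gamma)=\frac{\gamma^2-r(S)}{\gamma^2-(1+\iota)r(S)}\qquad\text{for }\gamma^2>(1+\iota)r(S).$$

Fix $S$ with $r(S)\in(\gamma_1^2,\gamma_2^2)$, and let $\gamma^2$ decrease to $(1+\iota)r(S)$. Then $LC_S(\gamma)\to\infty$. Subspaces with larger $r$ eventually have contrast 0, and those with smaller $r$ have bounded contrast. Hence $S$ belongs to every portfolio, whatever $\rho$ is. □

Duan et al. [5] found that the two kernels disagree most on queries whose Epanechnikov contrast can be infinite. Theorem 5 uses the same boundary of the kernel's support, although all the contrasts compared in its proof are finite.

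## 6 Conclusions

We determined how far the observed bandwidth stability of contrast subspaces can be guaranteed. For the Gaussian kernel with equal class sizes and variances, logarithmically many subspaces contain a near-optimal explanation for every bandwidth in a fixed window, whatever the dimension. The leading constant, $\ln(\gamma_2/\gamma_1)/\operatorname{arccosh}\rho$, cannot be improved. No dimension-free guarantee holds for the exact top subspace, for unequal class variances, or for the Epanechnikov kernel.

Our bounds count subspaces and do not address the cost of finding them. It remains to determine the portfolio size when the likelihood threshold is reapplied at each bandwidth, and to characterize the kernels that admit a dimension-free bound.
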